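# THE COMPLEXITY OF THE PROXIMAL-PROJECTION PARTIAL BUNDLE METHOD: BUNDLE RESETS AND THE EXPONENT 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free worst-case complexity of the proximal-projection partial bundle method of Tang, Jian and Li for minimizing a maximum of $m$ convex functions over a convex set. Let the components be $L$-Lipschitz, let the initial level set have diameter at most $R$, and let $\delta$ be the required accuracy. Put $Q=LR/\delta$ and $\tau=\bar tL^2/\delta$, where $\bar t$ is the initial proximal parameter. For large $Q$, $\tau\le Q^2$, fixed descent and reduction parameters, and stopping tolerances matched to $\delta$, the method takes $\Theta(Q^4/\tau+\tau^2)$ iterations in the worst case over problems and subgradient oracles. The term $\tau^2$ comes from bundle resets triggered by the projection. Hence the best tuning gives $\Theta(Q^{8/3})$ iterations, and the parameter that is optimal for the classical proximal bundle method gives $\Theta(Q^4)$. Under every black-box rule for ordering the components, even a randomized one, the worst-case expected number of component evaluations is $\Theta(m)$ times these bounds. Without the reset, a suitable $\bar t$ gives the optimal $O(Q^2)$ iterations.

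*2020 Mathematics Subject Classification.* Primary: 90C47, 90C60; Secondary: 90C25.

*Key words and phrases.* Minimax problem, partial bundle method, proximal-projection, bundle reset, lower complexity bound.

## 1. Introduction

This paper concerns the cost of solving the minimax problem

$$f^*:=\min\{f(x):x\in C\},\qquad f(x)=\max\{f_i(x):i\in I\},\quad I=\{1,\dots,m\},\tag{1}$$

in which each $f_i:\mathbb R^n\to\mathbb R$ is convex and $C\subseteq\mathbb R^n$ is nonempty, closed and convex. We call $x\in C$ *$\delta$-optimal* if $f(x)-f^*\le\delta$.

Partial bundle methods stop evaluating components at a trial point as soon as one of them rules out sufficient descent. They were introduced by Gaudioso et al. [6] and extended to semi-infinite problems by Fuduli et al. [5]. Tang, Jian and Li [12] treated the constraint in (1) by adding the proximal-projection technique of Kiwiel [9]. When the aggregate subgradient is small but its linearization error is large, their method makes a *bundle reset*: it discards the model and divides the proximal parameter by $\sigma>1$. They proved finite termination for any order of evaluating the components. They also bounded the number of resets at one stability center by a quantity of the form $\lceil\log_\sigma(\mathrm{const}\cdot\bar tL^2/\epsilon)\rceil$, where $\epsilon$ is a stopping tolerance. The total work was not estimated.

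For bundle methods without resets, much more is known. Assume that the components are $L$-Lipschitz and that the initial level set has diameter at most $R$, and put

$$Q=LR/\delta,\qquad \tau=\bar tL^2/\delta.\tag{2}$$

Kiwiel [8] proved an $O(\delta^{-3})$ bound for the proximal bundle method, and Du and Ruszczyński [4] studied the strongly convex case. Díaz and Grimmer [3] showed that a proximal parameter of order $R^2/\delta$ gives $O(Q^2)$ iterations, which matches the lower bound of Nemirovski and Yudin [11]. Liang and Monteiro [10] obtained this order for a wide range of parameters by changing the descent test.

For the number of component evaluations, Carmon et al. [2] proved the general lower bound $\Omega(mQ^{2/3}+Q^2)$. The randomized method of Asi et al. [1] attains it up to logarithms. Gladin et al. [7] recently obtained savings when many components are nearly active. None of these results covers a method with resets, and we know of no earlier complexity analysis of the method of [12].

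We prove the following under the assumptions above, for large $Q$ and unrestricted dimension. The parameters are fixed before the problem is chosen, and the worst case includes the choice of subgradients at kinks. Constants in the upper bounds depend on $\sigma$ and on the descent parameter $\alpha$, while those in the lower bounds are absolute.

- With stopping tolerances $\epsilon=\delta/2$ and $\eta=\delta/(2R)$, the worst-case number of iterations is $\Theta(Q^4/\tau+\tau^2)$ for $0<\tau\le Q^2$. It is $\Omega(Q^4)$ for larger $\tau$ (Theorems 3.3 and 4.6).
- Among all parameter choices that guarantee accuracy $\delta$ and all black-box rules for ordering the components, the best worst case is $\Theta(Q^{8/3})$ iterations and $\Theta(mQ^{8/3})$ expected evaluations (Corollary 4.7).
- The reset bound of [12] is sharp up to the constant inside the logarithm, provided that $L/\eta$ and $\bar tL^2/\epsilon$ are large (Corollary 4.8).
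- If the reset is omitted, the choice $\bar t=R^2/\delta$ gives $O(Q^2)$ iterations (Theorem 5.1). With the reset, the same choice gives $\Theta(Q^4)$.

The main new point is the term $\tau^2$. We show that three cuts and the projection onto a half-space can make the aggregate subgradient vanish exactly at a nonoptimal point. This happens at every sufficiently large value of the proximal parameter, so resets drive the parameter down to $O(\delta/L^2)$. The method then spends order $\tau$ null steps on one short descent step, and the process repeats at order $\tau$ consecutive centers.

Several ingredients are adapted from earlier work. The estimates for null and descent steps in Section 3 follow [8, 3], together with the comparison of the two subproblems in [9, 12]. Functions that reveal one coordinate at a time go back to [11], and hiding the links of such a chain among the components is an idea of [13, 2]. Proposition 4.5 is auxiliary: it only confirms that the classical term $Q^4/\tau$ is attained.

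Section 2 recalls the method. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the method without resets, and Section 6 concludes.

## 2. The algorithm

An *evaluation* of $f_i$ at $y$ returns $f_i(y)$ and a subgradient $g$, and hence the *cut* $f_i(y)+\langle g,\cdot-y\rangle$. A cut of $f$ at $y$ is the cut of a component that is maximal there. We restate Algorithm 2.1 of [12], writing $\check f^k$ for the model, $P_C$ for the projection onto $C$, and

$$N_k(\cdot)=\|\cdot-x^k\|^2/(2t_k).$$

**Algorithm 2.1** (Tang, Jian and Li [12]).

**Step 0. Initialization.** Take $x^1\in C$, positive numbers $\bar t,\epsilon,\eta$, and $\sigma>1$, $\alpha\in(0,1)$. Let $\check f^1$ be a cut of $f$ at $x^1$. Put $p_C^0=0$, $\bar\iota^{\,0}=0$, $t_1=\bar t$ and $k=1$.

**Step 1. Proximal point.** Compute
$$z^{k+1}=\arg\min\{\check f^k+\bar\iota^{\,k-1}+N_k\},\qquad p_f^k=(x^k-z^{k+1})/t_k-p_C^{k-1},$$
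and put $\bar f^k=\check f^k(z^{k+1})+\langle p_f^k,\cdot-z^{k+1}\rangle$.

**Step 2. Projection.** Compute the trial point $y^{k+1}=P_C(x^k-t_kp_f^k)$, and put
$$p^k=(x^k-y^{k+1})/t_k,\qquad p_C^k=p^k-p_f^k,\qquad \bar\iota^{\,k}=\langle p_C^k,\cdot-y^{k+1}\rangle.$$

**Step 3. Stopping test.** Put $v_k=\bar f^k(y^{k+1})-f(x^k)$ and $\epsilon_k=-v_k-t_k\|p^k\|^2$. If $\|p^k\|>\eta$, go to Step 5. Otherwise, return $x^k$ if $\epsilon_k\le\epsilon$, and go to Step 4 if $\epsilon_k>\epsilon$.

**Step 4. Bundle reset.** Put $x^{k+1}=x^k$, $t_{k+1}=t_k/\sigma$, $p_C^k=0$ and $\bar\iota^{\,k}=0$. Let $\check f^{k+1}$ be the cut of $f$ at $x^k$. Begin iteration $k+1$ at Step 1.

**Step 5. Descent test.** Evaluate the components at $y^{k+1}$ one by one, without repetition, until some $i$ satisfies
$$f_i(y^{k+1})>f(x^k)+\alpha v_k.\tag{3}$$
If none does, go to Step 6. Otherwise make a *null step*: put $x^{k+1}=x^k$ and $t_{k+1}=t_k$, and let $\check f^{k+1}$ be the maximum of $\check f^k$ and the cut of $f_i$ at $y^{k+1}$. Begin iteration $k+1$.

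**Step 6. Descent step.** Put $x^{k+1}=y^{k+1}$ and $t_{k+1}=\bar t$. Let $\check f^{k+1}$ be the maximum of $\check f^k$ and a cut of $f$ at $x^{k+1}$. Begin iteration $k+1$.

**Remark 1.**

- (On Steps 1 and 2) The optimality conditions give $p_f^k\in\partial\check f^k(z^{k+1})$ and show that $p_C^k$ is normal to $C$ at $y^{k+1}$. Thus $\bar f^k\le\check f^k\le f$, and $\bar\iota^{\,k}\le0$ on $C$.
- (On Step 3) If $C=\mathbb R^n$, then $y^{k+1}=z^{k+1}$. Since the model contains a cut of $f$ at $x^k$, the equality $p^k=0$ then forces $\epsilon_k=0$. Lemma 4.1 shows that this implication fails for a half-space.
- (On Step 4) A *round* is a maximal sequence of consecutive iterations with the same center and the same proximal parameter. It consists of null steps followed by a reset, a descent step or the stop.
- (On Step 5) An *index rule* is a deterministic or randomized procedure that chooses the next component to evaluate. It may use the parameters, $n$, $m$, $C$, and all the points and oracle answers seen so far.
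- (On scaling) The method is invariant under positive rescalings of $f$ and $x$ when the parameters are rescaled accordingly. The numbers $Q$, $\tau$, $\epsilon/\delta$ and $\eta R/\delta$ do not change, so we may give $L$ and $\delta$ convenient values.

## 3. Upper complexity bound

The problem class is described by the following assumption.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz on $\mathbb R^n$, and the set $\{x\in C:f(x)\le f(x^1)\}$ has diameter at most $R$.

We measure progress within a round by $D_k=\epsilon_k+t_k\|p^k\|^2/2$. Put $\kappa=8/(1-\alpha)^2$.

**Lemma 3.1.** *Under Assumption 1, the following statements hold.*

(i) *We have $\epsilon_k\ge0$, $D_k\le|v_k|\le2D_k$ and $f(x^k)-f^*\le\epsilon_k+R\|p^k\|$.*

(ii) *Within a round, $D_k$ is nonincreasing and at most $2t_kL^2$. At the $i$-th iteration of a round, $D_k\le\kappa t_kL^2/i$.*

(iii) *If iteration $k$ is a descent step, then $D_{k+1}\le\frac32(\bar t/t_k)|v_k|$.*

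*Proof.* The affine function
$$\ell^k:=\bar f^k+\bar\iota^{\,k}=f(x^k)-\epsilon_k+\langle p^k,\cdot-x^k\rangle$$
is at most $f$ on $C$. Evaluating it at $x^k$ and at a solution, and using $-v_k=\epsilon_k+t_k\|p^k\|^2$, gives (i).

The point $y^{k+1}$ minimizes $\ell^k+N_k$, and the minimum value is $f(x^k)-D_k$. Moreover, $\bar\iota^{\,k-1}(y^{k+1})\le0=\bar\iota^{\,k}(y^{k+1})$. Hence
$$f(x^k)-D_k\ \ge\ \min\{\bar f^k+\bar\iota^{\,k-1}+N_k\}\ =\ \min\{\check f^k+\bar\iota^{\,k-1}+N_k\},\tag{4}$$
where both minima are attained at $z^{k+1}$. Also $\|p_C^k\|\le\|p_f^k\|\le L$, because $t_k\|p_C^k\|$ is the distance from $x^k-t_kp_f^k$ to $C$.

At the first iteration of a round, the model contains a cut of $f$ at $x^k$, and $\bar\iota^{\,k-1}(x^k)=0$. So (4) gives $D_k\le t_k(2L)^2/2$.

Now let iteration $k$ be a null step with new cut $a$. By (3), we have $a(y^{k+1})-\bar f^k(y^{k+1})\ge(1-\alpha)D_k$. Apply (4) at iteration $k+1$, using $\check f^{k+1}\ge\bar f^k+\lambda(a-\bar f^k)$ for $\lambda\in[0,1]$. This gives
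$$D_{k+1}\le D_k-\lambda(1-\alpha)D_k+2t_kL^2\lambda^2.$$
The choice $\lambda=(1-\alpha)D_k/(4t_kL^2)$, which lies in $[0,1]$ by induction, yields $D_{k+1}\le D_k-D_k^2/(\kappa t_kL^2)$. Therefore $1/D_k$ increases by at least $1/(\kappa t_kL^2)$ at each null step, and (ii) follows.

After a descent step, $\check f^{k+1}+\bar\iota^{\,k}\ge\ell^k$ and $\ell^k(x^{k+1})\ge f(x^{k+1})-|v_k|$. Thus (4) gives $D_{k+1}\le|v_k|+\bar t\|p^k\|^2/2$. Since $t_k\|p^k\|^2\le|v_k|$ and $t_k\le\bar t$, we obtain (iii). $\square$

In the rest of this section, let $Q\ge1$ and
$$\epsilon=\delta/2,\qquad\eta=\delta/(2R).\tag{5}$$
Rescale so that $L=\delta=1$. Then $R=Q$ and $\bar t=\tau$.

For $\Gamma\in\{1,2,4,\dots\}$, the *class* $\Gamma$ consists of the centers $x$ with $\Gamma\le\max\{f(x)-f^*,1\}<2\Gamma$. These centers are consecutive, and the class is empty unless $\Gamma\le Q$. For a nonempty class, put
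$$U=\tau/\Gamma,\qquad W=Q^2/\Gamma^2\ge1.$$
A center is *plain* if no reset occurs at it.

**Lemma 3.2.** *In class $\Gamma$, each round has $O(U+W)$ iterations, and there are $O(1+W/U)$ plain centers. The constants depend only on $\alpha$.*

*Proof.* At an iteration that does not stop, either $\epsilon_k\ge\Gamma/2$ or $\|p^k\|\ge\Gamma/(2Q)$. This follows from Lemma 3.1(i) if $f(x^k)-f^*\ge1$, and from (5) otherwise. Hence
$$|v_k|\ge\min\{\Gamma/2,\ t_k/(4W)\}.\tag{6}$$
By Lemma 3.1(i) and (ii), a round has at most $1+2\kappa\max\{2U,4W\}$ iterations.

A descent step lowers $f$ by at least $\alpha|v_k|$. Summing over the descent steps that start in the class gives
$$\sum|v_k|\le2\Gamma/\alpha.\tag{7}$$
At a plain center, $t_k=\Gamma U$. The second claim now follows from (6) and (7). $\square$

**Theorem 3.3.** *Suppose that Assumption 1 and (5) hold and that $Q\ge1$. For every $\bar t>0$ and every index rule, Algorithm 2.1 returns a $\delta$-optimal point after*
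$$O(Q^4/\tau+\tau^2)$$
*iterations. The constant depends only on $\alpha$ and $\sigma$.*

*Proof.* A returned point is $\delta$-optimal by Lemma 3.1(i). We count the iterations in one class $\Gamma$.

At a reset, $\epsilon_k>1/2$ and $\epsilon_k\ge f(x^k)-f^*-1/2$, so $\epsilon_k\ge\Gamma/2$. By Lemma 3.1(ii),
$$\Gamma/2\le D_k\le2t_k\quad\text{throughout every round that ends in a reset.}\tag{8}$$
Such a round has at most $2\kappa t_k/\Gamma$ iterations. The parameters at one center decrease geometrically, so these rounds together take $O(U)$ iterations per center.

Call a center *linked* if it is not plain and the next center is a non-plain center of the same class. Let $k$ be the descent step that leaves a linked center. Applying (8) to the last reset at this center gives $t_k\ge\Gamma/(4\sigma)$. Applying it to the first round at the next center gives $D_{k+1}\ge\Gamma/2$. By Lemma 3.1(iii),
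$$|v_k|\ge\frac{t_k}{3U}\ge\frac{\Gamma}{12\sigma U}.$$
The first inequality and Lemma 3.1 show that the last round at this center has at most $6\kappa U$ iterations. The second inequality and (7) show that there are $O(U)$ linked centers. They therefore take $O(U^2)$ iterations in total.

Every other center is plain, is followed by a plain center of the class, or is the last center of the class. By Lemma 3.2, these centers take
$$O\big((1+W/U)(U+W)\big)=O(U+W^2/U)$$
iterations. Since $U\le U^2+W^2/U$, the whole class takes
$$O(W^2/U+U^2)=O\big(Q^4/(\tau\Gamma^3)+\tau^2/\Gamma^2\big)$$
iterations. Summation over $\Gamma$ completes the proof. $\square$

**Remark 2.** The proof uses only that the model is a convex $L$-Lipschitz minorant of $f$ which dominates the newest cut and, except after a reset, the preceding aggregate. So Theorem 3.3 also holds for the version with subgradient aggregation, Algorithm 4.1 of [12].

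## 4. Lower complexity bound

The hard problems are built from three devices:

(a) three cuts that force a reset;

(b) a chain of cuts that forces many null steps;

(c) a random assignment of the chain to the components, which makes these null steps expensive.

We start with (a). Let $s$ be one coordinate of $\mathbb R^n$, with unit vector $\mathbf e_s$, and let $C=\{s\ge0\}$. Let $x$ be a center with $s=0$, and put $F=f(x)$. Take orthonormal vectors $\mathbf u_1,\mathbf u_2$ orthogonal to $\mathbf e_s$, and numbers $\lambda\in(0,2]$ and $E>0$. Define
$$X(y)=(X_1(y),X_2(y))=\lambda\big(\langle\mathbf u_1,y-x\rangle,\langle\mathbf u_2,y-x\rangle\big),$$
$$a_0=(-1,0),\quad a_1=(1,1),\quad a_2=(-1,-3),\quad a_3=(3/4,-1),$$
and the affine functions
$$G_0=F+2s-X_1,\qquad G_i=F+(2-\lambda)s+\langle a_i,X\rangle-E\quad(i=1,2,3).\tag{9}$$

**Lemma 4.1.** *Suppose that a round at $x$ with parameter $t$ starts with the model $G_0$, and that the inherited vector $p_C$ is a multiple of $\mathbf e_s$. Assume that $\eta<\lambda/7$ and $2\epsilon\le E\le t\lambda^2/100$. Then there are points $Y_1,Y_2,Y_3\in x+\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$, with $Y_1=x+t\lambda\mathbf u_1$, that have the following properties.*

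(i) *At each $Y_i$ we have $X_1>0$ and $\|X\|\le\frac32X_1$.*

(ii) *At $Y_i$, the function $G_i$ is strictly the largest of $G_0,\dots,G_3$. Moreover, $G_1-F\ge0.99X_1$ at $Y_1$, and $G_i-F>X_1$ at $Y_i$ for $i=2,3$.*

(iii) *If Step 5 at $Y_i$ gives a null step with cut $G_i$ for $i=1,2,3$, then the trial points of the round are $Y_1,Y_2,Y_3,x$, and the round ends in a reset.*

*Proof.* Every cut in (9) has nonnegative slope in $s$. Hence Step 2 replaces the $s$-coordinate of $z^{k+1}$ by zero and gives $p_C^k=-\langle p_f^k,\mathbf e_s\rangle\mathbf e_s$. At the first iteration, $p_f^k=\nabla G_0$, so the trial point is $Y_1$.

Put $T=t\lambda^2$ and $\theta=E/T\le1/100$. Use the variables $A=X/T\in\mathbb R^2$ and $S=\lambda s/T$, and let $\mu$ be the multiplier of $G_0$ at the preceding iteration. When the model consists of $G_0,\dots,G_i$, Step 1 minimizes
$$\max\Big\{S-A_1,\ \max_{1\le l\le i}\langle a_l,A\rangle-\theta\Big\}-\mu S+\tfrac12(\|A\|^2+S^2).$$
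A point is optimal if all $i+1$ affine terms in the maximum agree there and, for some probability vector $\pi$,
$$A=-\sum_{l=0}^i\pi_la_l,\qquad S=\mu-\pi_0.$$
Starting from $\mu=1$, substitution verifies these conditions for the following data.

| $i$ | $A$ | $S$ | $(\pi_0,\dots,\pi_i)$ |
|---|---|---|---|
| 1 | $\left(\frac{1+\theta}3,-\frac{2-\theta}6\right)$ | $\frac{2-\theta}6$ | $\left(\frac{4+\theta}6,\ \frac{2-\theta}6\right)$ |
| 2 | $\left(\frac17+\frac\theta2\right)\left(1,-\frac12\right)$ | $\frac3{14}-\frac\theta4$ | $\left(\frac{19}{42}+\frac{5\theta}{12},\ \frac37-\frac\theta4,\ \frac5{42}-\frac\theta6\right)$ |
| 3 | $(0,0)$ | $-\theta$ | $\left(\frac{19}{42}+\frac{17\theta}{12},\ \frac7{24}-\frac{119\theta}{48},\ \frac1{56}-\frac{85\theta}{48},\ \frac5{21}+\frac{17\theta}6\right)$ |

All multipliers are positive for $\theta\le1/100$. The first two rows define $Y_2$ and $Y_3$, and (i) follows.

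At all three points, $G_0<F$. The values of $(G_l-F)/T$ for $l=1,2,3$ are
$$\begin{aligned}
&\text{at }Y_1:&&1-\theta,\quad -1-\theta,\quad \tfrac34-\theta;\\
&\text{at }Y_2:&&-\tfrac\theta2,\quad \tfrac23-\tfrac{11\theta}6,\quad \tfrac7{12}-\tfrac{11\theta}{12};\\
&\text{at }Y_3:&&\tfrac1{14}-\tfrac{3\theta}4,\quad \tfrac1{14}-\tfrac{3\theta}4,\quad \tfrac5{28}-\tfrac{3\theta}8.
\end{aligned}$$
This proves (ii).

In the first three iterations, $\|p^k\|=\lambda\|A\|\ge\lambda/7>\eta$, so Step 5 is entered. In the fourth, $p^k=0$ and $\epsilon_k=(1-\pi_0)E>E/2\ge\epsilon$. This proves (iii). $\square$

For (b), take $\beta>0$, positive numbers $d_0,d_1,\dots$, and $\zeta_1,\zeta_2,\ldots\in[0,1/2]$. For a finite vector $\xi=(\xi_0,\xi_1,\dots)$, define
$$q_-=\beta(\xi_0-d_0),\qquad q_0=d_0-\xi_0,\qquad q_i=d_i-\xi_i-\zeta_i(d_{i-1}-\xi_{i-1})\quad(i\ge1).\tag{10}$$
Write $d^{[l]}=(d_0,\dots,d_l,0,\dots,0)$, and put $d^{[-1]}=0$.

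**Lemma 4.2.** *If $-1\le l'<l$ and $2(d_{l'+1}+\dots+d_l)\le t$, then $d^{[l]}$ is the minimizer of*
$$\max\{q_-,q_0,\dots,q_l\}(\xi)+\|\xi-d^{[l']}\|^2/(2t).$$
*All the functions $q_-,q_0,\dots,q_l$ vanish there.*

*Proof.* The second claim is immediate from (10). Put $b=(d^{[l]}-d^{[l']})/t\ge0$. Define $\rho_l=b_l$ and $\rho_i=b_i+\zeta_{i+1}\rho_{i+1}$ for $0\le i<l$. Then
$$\rho_i\ge0,\qquad \sum_i\rho_i\nabla q_i=-b,\qquad \sum_i\rho_i\le2\sum_ib_i\le1.$$
Give the remaining weight to the convex combination $(q_-+\beta q_0)/(1+\beta)$, which is identically zero. This shows that $-b$ is a subgradient of the maximum at $d^{[l]}$, which is the optimality condition. $\square$

For (c), let $\psi$ be a convex function, called the *common part*, and let $H_1,\dots,H_M$ be affine functions, called *hidden pieces*. Given $\omega:\{1,\dots,M\}\to I$, define
$$f_i=\max\big(\{\psi\}\cup\{H_l:\omega(l)=i\}\big).\tag{11}$$
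The objective $f$ does not depend on $m$ or $\omega$. Fix a selection $g_\psi(y)\in\partial\psi(y)$. The oracle for $f_i$ returns $g_\psi(y)$ if $f_i(y)=\psi(y)$. Otherwise it returns the gradient of a largest hidden piece of $f_i$.

Call a point *ordinary* if no hidden piece exceeds $\psi$ there. Call a trial point $y^{k+1}$ *revealing* if:

- exactly one hidden piece exceeds $\psi$ there;
- this piece did not exceed $\psi$ at any previously evaluated point;
- $\psi(y^{k+1})\le f(x^k)+\alpha v_k$.

**Lemma 4.3.** *Consider an initial part of the run for $m=1$ in which $x^1$ is ordinary and every point tested in Step 5 is ordinary or revealing. Then the same iterations occur for every $m$, every $\omega$ and every index rule. If $\omega$ is uniformly random, each null step at a revealing point costs $(m+1)/2$ evaluations in expectation.*

*Proof.* At an ordinary point, all components give the same answer. At a revealing point, the component containing the exceptional piece $H_l$ is the unique maximal one, and no other component satisfies (3). In both cases, the type of step and the new cut are those obtained for $m=1$.

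No answer received before that revealing point depends on $\omega(l)$. At the point itself, all components other than $\omega(l)$ give the same answer. Thus, in a null step, the position of $\omega(l)$ in the scan is uniform on $\{1,\dots,m\}$. $\square$

We now fix the constants shared by the two constructions. Rescale so that
$$\delta=1,\qquad L=4,\qquad R=Q/4,\qquad\bar t=\tau/16,$$
and assume that $\epsilon\le1$ and $\eta\le1/R$. Each construction uses a slope $\gamma$ and a *working parameter* $t>0$ satisfying
$$\gamma\ge20/R,\qquad\gamma^2\le1/16000,\qquad t\gamma^2\le1/8.\tag{12}$$
In particular, $\eta\le\gamma/20$. Put
$$h=\frac{1-\alpha}{\alpha+1/8}\,t\gamma^2,\qquad J=\Big\lfloor\frac1{t\gamma^2}\Big\rfloor,\qquad K=\Big\lfloor\frac1{32\gamma^2}\Big\rfloor,\qquad w_j=jt\gamma.$$
Then
$$h<8t\gamma^2\le1,\qquad 4Kh\le t,\qquad \gamma w_J\le1,\qquad J(K-1)\ge\frac1{128\,t\gamma^4}.\tag{13}$$
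The choice of $h$ also gives
$$-\alpha(t\gamma^2+h)=-t\gamma^2+h/8.\tag{14}$$

In both constructions, $x^1=0$, $f(0)=0$, and the common part is a maximum of functions that include
$$B(x)=\tfrac\gamma2\|x\|-5.$$
Hence the initial level set has diameter at most $20/\gamma\le R$.

**Proposition 4.4.** *Let $\gamma=\max\{20/R,(1000/\bar t)^{1/2}\}$, and suppose that $\gamma^2\le1/16000$. Put*
$$r=\lceil\log_\sigma(\bar t/2000)\rceil,\qquad t=\bar t/\sigma^r\le2000.$$
*There is a problem of the form (11) that satisfies Assumption 1, with $C$ a half-space and $f^*\le-3$, on which the following holds. At each of the first $J$ centers, Algorithm 2.1 makes exactly $r$ resets, and $K$ null steps at revealing points. The hypothesis of Lemma 4.3 holds for these iterations, and $f\ge-1$ at all their centers and trial points.*

*Proof.* The conditions (12) hold, and $r\ge1$.

*The problem.* The variables are scalars $w,s$ and, for $0\le j<J$, scalars $u_j,\tilde u_j$ and a vector $\xi^j=(\xi_0^j,\dots,\xi_{K-1}^j)$. Put
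$$C=\{s\ge0\},\qquad V=-\gamma w+2s.$$
For $0\le j\le J$, let $\hat x_j$ be the point with $w=w_j$ and all other coordinates zero. These points will be the centers.

Use (10) with $\beta=199/200$, $\zeta_i=1/2$ and $d_i=(2-2^{-i})h$. The functions $V-h+q_\bullet(\xi^j)$ are then
$$P_-^j=V+\beta\xi_0^j-(1+\beta)h,\qquad P_0^j=V-\xi_0^j,\qquad P_i^j=V+\tfrac12\xi_{i-1}^j-\xi_i^j\quad(1\le i<K).$$
Close each chain with $P_K^j=V+\frac12\xi_{K-1}^j$. We have
$$\max\{P_0^j,\dots,P_K^j\}\ge V.\tag{15}$$
Indeed, if $P_0^j,\dots,P_{K-1}^j$ are all below $V$, then all coordinates of $\xi^j$ are positive, and so $P_K^j>V$.

For each $j<J$, take two copies of the functions $G_1,G_2,G_3$ in (9), both with $x=\hat x_j$ and $F=-\gamma w_j$.

- The *steep* pieces $G_i^j$ have
$$\lambda=\sqrt{1+\gamma^2},\qquad X=\big(\gamma(w-w_j)+\xi_0^j,\ \lambda u_j\big),\qquad E=10+4000\gamma^2+(1+\beta)h\in(10,13).$$
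The corresponding function $G_0$ is $P_0^j$.
- The *flat* pieces $\tilde G_i^j$ have
$$\lambda=\gamma,\qquad X=\big(\gamma(w-w_j),\ \gamma\tilde u_j\big),\qquad E=10-2\gamma w_j\in[8,10].$$
The corresponding function $G_0$ is $V$.

Let $\psi$ be the maximum of $V$, $B$, all $P_-^j$ and $P_0^j$, and all steep and flat pieces. The hidden pieces are the $P_i^j$ with $1\le i\le K$. Every piece is $4$-Lipschitz.

The steep pieces, the flat pieces and $B$ are all below $-3$ on the set where
$$s=u_j=\tilde u_j=0\ \text{ and }\ 0\le\xi_0^j\le1\ \text{ for all }j,\qquad 0\le\gamma w\le1,\qquad\gamma\|x\|\le2.\tag{16}$$
They are also below $-3$ at the point $w=3/\gamma$ of the $w$-axis. Hence $f(\hat x_j)=-\gamma w_j\ge-1$, the points $\hat x_j$ are ordinary, and $f^*\le-3$.

We choose $g_\psi(\hat x_j)=\nabla P_0^j$ for $j<J$. Two further ties are resolved below. All these choices concern distinct points, so they are consistent.

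We now follow the algorithm at the center $\hat x_j$, by induction on $j$. For $j\ge1$, the induction hypothesis is that it arrives there with $p_C=-2\mathbf e_s$ and the model
$$\max\{P_-^{j-1},P_0^{j-1},\dots,P_K^{j-1},P_0^j\}.\tag{17}$$
Every piece is at most $F=f(\hat x_j)$ at $\hat x_j$. To bound a piece at a trial point, it therefore suffices to bound its increase from $\hat x_j$.

*Stage 1: the first round at $\hat x_j$, for $j\ge1$.* By (15), the model (17) is $V$ plus a nonnegative function of the $\xi$-variables that vanishes at zero. The flat pieces do not involve these variables. As long as only flat pieces are added, Step 1 therefore sets all $\xi$-variables to zero and gives the same result as if (17) were $V$. Since $\bar t\gamma^2\ge1000$, Lemma 4.1 applies to the flat copy at $\hat x_j$ with parameter $\bar t$.

Only $w$ and $\tilde u_j$ change between $\hat x_j$ and the points $Y_i$. Consider the pieces other than $\tilde G_1^j,\tilde G_2^j,\tilde G_3^j$.

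- Steep and flat pieces with lower index $1$ increase by $X_1$.
- The other affine pieces increase by at most $\frac34X_1$.
- The function $B$ increases by at most $\frac12\|X\|\le\frac34X_1$.

By Lemma 4.1(ii), $\tilde G_i^j$ is the unique largest piece at $Y_i$ for $i=2,3$.

The point $Y_1$ lies on the $w$-axis. There every flat piece with lower index $1$ equals $\gamma w-10$, and every steep piece with lower index $1$ is smaller. Hence $\tilde G_1^j$ is a largest piece at $Y_1$, and we choose $g_\psi(Y_1)=\nabla\tilde G_1^j$.

All three points are ordinary and satisfy $f>F$. They give the null steps required in Lemma 4.1(iii), and the round ends in a reset.

*Stage 2: a round with parameter $t'>2000$ that starts from the model $P_0^j$.* This covers all the remaining rounds at $\hat x_j$ with parameter above $2000$, including the first round at $\hat x_0$. Lemma 4.1 applies to the steep copy.

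Only $w$, $\xi_0^j$ and $u_j$ change between $\hat x_j$ and the points $Y_i$. At these points,
$$\xi_0^j=X_1/\lambda^2,\qquad\gamma(w-w_j)=\gamma^2X_1/\lambda^2.$$
Thus $P_-^j$ increases by at most $X_1$. Every piece other than $P_-^j,G_1^j,G_2^j,G_3^j$ increases by at most $X_1/2$. At $Y_1$ we have $\xi_0^j=t'$ and $w-w_j=t'\gamma$, so the definition of $E$ gives
$$P_-^j(Y_1)-G_1^j(Y_1)=(2000-t')(1-\beta+2\gamma^2).\tag{18}$$
This is negative. By Lemma 4.1(ii), $G_i^j$ is the unique largest piece at $Y_i$ for $i=1,2,3$. These points are ordinary and satisfy $f>F$, so the round ends in a reset.

After exactly $r$ resets, the parameter equals $t$.

*Stage 3: the round with parameter $t$.* The first trial point has $\xi_0^j=t$ and $w=w_j+t\gamma$. Identity (18) remains valid with $t'=t$, and now shows that $P_-^j\ge G_1^j$ there. Moreover,
$$P_-^j-F\ge t(\beta-17\gamma^2)>0.99t,$$
whereas every piece other than these two is at most $F+\frac34t(1+\gamma^2)$. The point is ordinary, and we let $g_\psi$ return $\nabla P_-^j$. A null step adds $P_-^j$ to the model.

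Suppose now that the model is $\max\{P_-^j,P_0^j,\dots,P_l^j\}$, where $0\le l<K$. It is $V$ plus a function of $\xi^j$, so Step 1 separates by variables. By Lemma 4.2 and (13), the trial point $y$ has $w=w_{j+1}$, $\xi^j=d^{[l]}$, and all other coordinates zero. Also $p_C^k=-2\mathbf e_s$ and $\|p^k\|\ge\gamma>\eta$.

The model is affine in $s$, so $\bar f^k(y)=\check f^k(y)=V(y)-h$. Hence $v_k=-t\gamma^2-h$, and (14) gives
$$f(\hat x_j)+\alpha v_k=V(y)+h/8.\tag{19}$$
Since $\|d^{[l]}\|\le2\sqrt K<1/\gamma$, the point $y$ satisfies (16). It follows that $\psi(y)=V(y)\ge-1$. The only hidden piece above $\psi$ is
$$P_{l+1}^j(y)=V(y)+d_l/2\ge V(y)+h/2.$$
This piece has not exceeded $\psi$ at any earlier evaluated point. So $y$ is revealing, and a null step adds $P_{l+1}^j$.

After $K$ such steps, the model contains $P_0^j,\dots,P_K^j$. By (15), the next trial point has $\xi^j=0$, so it is $\hat x_{j+1}$. Here $\|p^k\|=\gamma>\eta$ and
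$$v_k=-t\gamma^2=f(\hat x_{j+1})-f(\hat x_j).$$
The algorithm makes a descent step. If $j+1<J$, it adds $P_0^{j+1}$, which restores the induction hypothesis. $\square$

For small $\bar t$, we use a single chain in which every $K$-th link is too weak to cause a null step.

**Proposition 4.5.** *Suppose that (12) holds with $\gamma=20/R$ and $t=\bar t$. There is a problem of the form (11) that satisfies Assumption 1, with $C=\mathbb R^n$ and $f^*\le-3$, on which Algorithm 2.1 makes $K-1$ null steps at revealing points at each of the first $J$ centers. The hypothesis of Lemma 4.3 holds for these iterations, and $f\ge-1$ at all their centers and trial points.*

*Proof.* The variables are $w$ and $\xi=(\xi_0,\dots,\xi_{JK})$. Put $V=-\gamma w$. In (10), take
$$\beta=1,\qquad d_i=\begin{cases}h,&K\mid i,\\ 5h/4,&\text{otherwise},\end{cases}\qquad\zeta_i=\frac{d_i-3h/4}{d_{i-1}}\in[0,1/2].$$
Put $P_\bullet=V-h+q_\bullet$, so that $P_i=V-h/4+\zeta_i\xi_{i-1}-\xi_i$ for $i\ge1$. The common part is
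$$\psi=\max\{V-h/4,\ P_-,\ P_0,\ B\},$$
and the hidden pieces are $P_1,\dots,P_{JK}$. All pieces are $4$-Lipschitz, $f(0)=0$, and $f(3/\gamma,0)=-3$.

At the origin, $P_0$ is the unique largest piece. The first trial point has $w=t\gamma$ and $\xi_0=t$. There $P_->0.99t$, and every other piece is at most $t/2$. So this point is ordinary, and a null step adds $P_-$.

We claim that the centers are $\hat x_j=(w_j,d^{[jK-1]})$, with $f(\hat x_j)=-\gamma w_j$. Suppose that the center is $\hat x_j$ and that the model is $\max\{P_-,P_0,\dots,P_l\}$, where $j<J$ and $jK\le l<(j+1)K$. By Lemma 4.2 and (13), the trial point is $y=(w_{j+1},d^{[l]})$. As before, $\|p^k\|\ge\gamma>\eta$, and (19) holds.

Since $\|d^{[l]}\|^2\le JK(10t\gamma^2)^2<\gamma^{-2}$, we have $B(y)\le-4$. Hence $\psi(y)=V(y)-h/4$. At $y$, the hidden pieces with index at most $l$ equal $V(y)-h$, and those with index at least $l+2$ equal $\psi(y)$. The remaining one satisfies
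$$P_{l+1}(y)=V(y)+d_{l+1}-h\ge V(y)\ge-1.$$
Thus $y$ is revealing. By (19), it gives a null step if $K\nmid l+1$, and a descent step to $\hat x_{j+1}$ otherwise. In either case, $P_{l+1}$ is added to the model. The claim follows by induction. $\square$

We can now state the main result.

**Theorem 4.6.** *There are absolute constants $c,Q_0>0$ with the following property. Let $m\ge1$, $Q\ge Q_0$, $\bar t>0$, $\sigma>1$, $\alpha\in(0,1)$, $0<\epsilon\le\delta$ and $0<\eta\le\delta/R$. Put*
$$\Phi=\frac{Q^4}{\tau}+\min\{\tau,Q^2\}^2.$$
*For every index rule, there are a dimension $n$, a problem (1) satisfying Assumption 1, and a subgradient oracle such that Algorithm 2.1 performs at least $c\,\Phi$ iterations, and at least $c\,m\Phi$ evaluations in expectation, before any center or trial point is $\delta$-optimal. The set $C$ can be taken to be a half-space or $\mathbb R^n$.*

*Proof.* Use the normalization above, and choose $Q_0$ so that $R^2/3200\ge1.6\cdot10^7$.

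Proposition 4.4 applies whenever $\bar t\ge1.6\cdot10^7$. By (13) and $t\le2000$, it gives
$$\Omega(\gamma^{-4})=\Omega(\min\{\tau,Q^2\}^2)$$
null steps at revealing points. Proposition 4.5 applies whenever $\bar t\le R^2/3200$, and gives $\Omega(Q^4/\tau)$ such steps.

At least one proposition applies. If only the first does, then $\tau=\Omega(Q^2)$, and its bound is $\Omega(\Phi)$. If only the second does, then $\tau=O(1)$, and its bound is $\Omega(\Phi)$. If both apply, take the one with more such steps.

The centers and trial points of these iterations satisfy $f-f^*\ge2>\delta$. By Lemma 4.3, the expected number of evaluations, averaged over $\omega$, is $\Omega(m\Phi)$. Some fixed $\omega$ attains at least this average. $\square$

Call $(\bar t,\epsilon,\eta)$ *valid* if Algorithm 2.1 returns a $\delta$-optimal point on every problem with $m$ components that satisfies Assumption 1, in every dimension and for every subgradient oracle.

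**Corollary 4.7.** *Fix $\alpha$ and $\sigma$, and let $Q\ge Q_0$. Over all valid parameters and all index rules, the best worst-case number of iterations is $\Theta(Q^{8/3})$, and the best worst-case expected number of evaluations is $\Theta(mQ^{8/3})$. Both orders are attained with (5) and*
$$\bar t=R^{4/3}L^{-2/3}\delta^{-1/3}.$$

*Proof.* This choice gives $\tau=Q^{4/3}$. The upper bounds follow from Theorem 3.3, since the initialization and each iteration use at most $m$ evaluations.

Validity requires $\eta\le\delta/R$. Otherwise, take $C=[0,R]$, $x^1=R$ and $f_i(x)=\mu x$, with $\delta/R<\mu\le\min\{\eta,L\}$. Then $\|p^k\|\le\eta$ at every iteration, so the center never leaves $x^1$, which is not $\delta$-optimal.

The assumption $\epsilon\le\delta$ was used in Theorem 4.6 only to obtain a reset, rather than a stop, at the iterations of Proposition 4.4 with $p^k=0$. A stop there would return a point that is not $\delta$-optimal. So valid parameters produce the same runs, and the same lower bounds hold. Finally, $\Phi\ge Q^{8/3}$ for every $\tau>0$. $\square$

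**Corollary 4.8.** *Under Assumption 1, the number of resets at one center is at most*
$$\max\{0,\lceil\log_\sigma(2\bar tL^2/\epsilon)\rceil\}.$$
*If $L/\eta$ and $\bar tL^2/\epsilon$ exceed an absolute constant, there are a problem satisfying Assumption 1 with $R=\epsilon/\eta$ and a subgradient oracle for which every index rule gives*
$$\big\lceil\log_\sigma\big(\bar tL^2/(32000\,\epsilon)\big)\big\rceil$$
*resets at each of $\Omega(\min\{\bar tL^2/\epsilon,\ L^2/\eta^2\})$ consecutive centers.*

*Proof.* By Lemma 3.1(ii), a reset requires $\epsilon<2t_kL^2$. This gives the first claim, which is the bound of [12, Lemma 3.3] with a different constant. For the second claim, apply Proposition 4.4 and Lemma 4.3 with $\delta=\epsilon$ and $R=\epsilon/\eta$. $\square$

## 5. Improvement by omitting the bundle reset

The term $\tau^2$ disappears after one change to the method. Partial evaluation, the descent test and the single projection per iteration are all kept.

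**Algorithm 5.1.** Proceed as in Algorithm 2.1, but delete Step 4. In Step 3, return $x^k$ if $\|p^k\|\le\eta$ and $\epsilon_k\le\epsilon$, and otherwise go to Step 5.

The next bound is the counterpart, for this method, of the estimate of Díaz and Grimmer [3].

**Theorem 5.1.** *Suppose that Assumption 1 and (5) hold and that $Q\ge1$. For every index rule, Algorithm 5.1 returns a $\delta$-optimal point after $O(Q^4/\tau+\tau)$ iterations, with a constant depending only on $\alpha$. For $\bar t=R^2/\delta$, this is $O(Q^2)$.*

*Proof.* The proofs of Lemmas 3.1 and 3.2 apply without change. Every center is now plain and has one round. Hence class $\Gamma$ takes
$$O(U+W^2/U)=O\big(\tau/\Gamma+Q^4/(\tau\Gamma^3)\big)$$
iterations. Summing over $\Gamma=1,2,4,\dots$ gives the bound. The choice $\bar t=R^2/\delta$ corresponds to $\tau=Q^2$. $\square$

In unrestricted dimension, $\Omega(Q^2)$ subgradient evaluations are necessary even when $m=1$ [11]. So this order of the iteration count is optimal.

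## 6. Conclusions

For Lipschitz components and a bounded initial level set, we have determined how far the guarantees of the proximal-projection partial bundle method can be improved in unrestricted dimension. The findings are: (i) its logarithmic reset bound has the correct form; (ii) its best tuning takes $\Theta(Q^{8/3})$ iterations in the worst case; (iii) no index rule saves more than a constant factor in the worst-case number of evaluations at that tuning; (iv) omitting the reset restores the optimal order $Q^2$.

The examples are high-dimensional and use specified subgradients at kinks, so they do not contradict the numerical results of [12]. The lower bounds are proved for the version that keeps all cuts between resets. We leave open whether they hold under every rule for deleting cuts, and whether the exponent $8/3$ can occur in a fixed dimension.

## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, *Advances in Neural Information Processing Systems*, 34 (2021), arXiv:2106.09481.

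[2] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, *Proceedings of the 34th Conference on Learning Theory*, PMLR 134 (2021), 866–882.

[3] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, *SIAM Journal on Optimization*, 33 (2023), 424–454.

[4] Y. Du and A. Ruszczyński, Rate of convergence of the bundle method, *Journal of Optimization Theory and Applications*, 173 (2017), 908–922.

[5] A. Fuduli, M. Gaudioso, G. Giallombardo and G. Miglionico, A partially inexact bundle method for convex semi-infinite minimax problems, *Communications in Nonlinear Science and Numerical Simulation*, 21 (2015), 172–180.

[6] M. Gaudioso, G. Giallombardo and G. Miglionico, An incremental method for solving convex finite min-max problems, *Mathematics of Operations Research*, 31 (2006), 173–187.

[7] E. Gladin, A. Popova and G. Babinskii, Sampled-max subgradient method for convex finite-max optimization, preprint, 2026, arXiv:2609.32872.

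[8] K. C. Kiwiel, Efficiency of proximal bundle methods, *Journal of Optimization Theory and Applications*, 104 (2000), 589–603.

[9] K. C. Kiwiel, A proximal-projection bundle method for Lagrangian relaxation, including semidefinite programming, *SIAM Journal on Optimization*, 17 (2006), 1015–1034.

[10] J. Liang and R. D. C. Monteiro, A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes, *SIAM Journal on Optimization*, 31 (2021), 2955–2986.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] C. Tang, J. Jian and G. Li, A proximal-projection partial bundle method for convex constrained minimax problems, *Journal of Industrial and Management Optimization*, 15 (2019), 757–774.

[13] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29 (2016), arXiv:1605.08003.
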